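# How Many Peers Does Neighbor Matching Learn From? A Square-root Law for Peer-to-peer Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer clustered federated learning, each client searches for its most similar peers and averages its model with theirs. Existing guarantees show that these peers belong to the right cluster. We ask how much of the cluster's data such a topology uses, and we determine the exponents exactly for quadratic losses, Gaussian data and fixed similarity scores. If each of $n$ clients keeps the $k\ge3$ peers with the smallest loss, gossip converges to a model worth $(nk)^{1/2+o(1)}$ clients, whereas gossip with random cluster members is worth $n$. For fixed $k$, only $n^{2/3+o(1)}$ clients can influence any given client. Cosine similarity obeys the same law with strictly better exponents, determined by the typical within-cluster cosine. The exponents hold whenever the model dimension is much larger than $\log n$. The law extends to incomplete search, where a longer search yields a worse limit.

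## 1 Introduction

Clustered federated learning (FL) lets clients with a common data distribution pool their samples without sharing them. In the peer-to-peer (P2P) version, each client must find its collaborators itself. The PANM algorithm of Li et al. [1] does so in two stages. The first, NSMC, repeatedly samples candidates and retains the $k$ most similar, according to a loss-based or a cosine-based metric. The second enlarges these lists.

The analysis in [1] concerns purity: a longer search makes it more likely that all neighbors belong to the right cluster. It also treats one client's neighbors in isolation, setting aside neighbors of neighbors. However, the heatmaps in [1] show that clients concentrate on a few of their true neighbors, and gossip compounds such preferences along paths. This suggests a different question. *If every selected neighbor is correct, how many clients does the network learn from?*

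A client whose sampling noise happens to be slightly small looks slightly more similar to everyone. Its model is hardly more accurate than the others, but top-$k$ selection makes it a hub, and its noise is not averaged out. We compute the cost of this effect and obtain the following results.

- We reduce each metric to one number, its hub coefficient.
- We determine the exponent of the effective number of clients in terms of this coefficient, the list size and the fraction of peers examined. For the loss metric and a complete search, the effective number is $(nk)^{1/2+o(1)}$.
- For fixed $k$, we determine the exponent of the number of clients that can influence a given client. This limits every reweighting of the selected edges.
- With the loss metric, these are results about the directed $k$-nearest-neighbor graph of Gaussian points. To our knowledge, they are the first sharp exponents for its stationary distribution and reachable sets in high dimension.

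Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 give the results, Section 6 discusses their scope, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

**Peer-to-peer Clustered Federated Learning.** PENS [2] introduced loss-based top-$k$ selection, and PANM [1] added memory and a cosine metric. Listo Zec et al. [3] compare metrics experimentally and find that the loss can identify clusters poorly. The effect we study remains when identification is perfect. Galante et al. [4] prove collaborative speedups for mean estimation by pruning a given undirected graph. Their consensus weights are doubly stochastic, so our question does not arise there.

**Hubs in Nearest-neighbor Graphs.** Newman and Rinott [5] study nearest-neighbor in-degrees in iterated high-dimensional limits. Radovanović et al. [6] document hubs and trace them to proximity to the mean. Recently, Chen [7] analyzed counts of shared nearest neighbors for Gaussian data in dimension proportional to $\log n$. The hub mechanism is therefore known, as is the bivariate Gaussian tail exponent that appears below [8]. In-degrees describe one round of averaging. They do not determine the limit, since a single small closed set can absorb all the weight.

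**Random Walks on Directed Graphs.** Repeated averaging weights agents by a stationary distribution [9]. For nearest-neighbor graphs in fixed dimension with growing $k$, this distribution has a continuum limit [10]. For sparse graphs, the closest results are those of Bordenave, Caputo and Salez [11] and Cai et al. [12]. They treat the directed configuration model, with bounded degrees in [11] and a bounded $(2+\eta)$-th in-degree moment in [12]. Our graph has geometrically dependent edges, and its closed class can be polynomially smaller than $n$. We borrow from [11] the idea of exploring the heaviest path first.

**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $n$, $p$ | Cluster size, model dimension |
| $k$ | Size of a neighbor list |
| $f$ | Probability that a given peer has been examined |
| $m=fn/k$ | Peers examined per peer retained |
| $D$, $P$ | Neighbor graph, averaging matrix |
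| $a$ | Hub coefficient, with $b=\sqrt{1-a^2}$ |

## 3 Problem Formulation

We grant the separation assumption of [1], under which true neighbors always outrank false ones. Once every client has seen $k$ true neighbors, the clusters decouple. We therefore study one cluster $[n]$.

**Assumption 1 (Gaussian Local Optima).** Client $i$ has loss $F_i(w)=\frac12\|w-x_i\|^2$, where $x_i=w^*+\sigma\xi_i$ and the $\xi_i$ are independent $\mathcal N(0,I_p)$ vectors.

This is Gaussian mean estimation, with $x_i$ the local sample mean. We evaluate the metrics of [1] at the locally trained models. With a deterministic common initialization $w_0$, they are

$$s^{\rm loss}_{ij}=1/F_i(x_j),\qquad s^{\cos}_{ij}=\cos\angle(x_i-w_0,\;x_j-w_0).$$

With fixed scores, NSMC holds the best $k$ peers seen so far. Let the pool $C_i$ contain each $j\ne i$ independently with probability $f$, independently of the data. This corresponds to offering candidates independently in each round. The case $f=1$ gives the terminal graph of NSMC.

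Let $N_i$ consist of the $k$ highest-scoring members of $C_i$, or all of $C_i$ if there are fewer. Ties are broken by index. The graph $D$ has an edge $i\to j$ when $j\in N_i$. The stochastic matrix $P$ has entry $1/(k+1)$ on each edge and its remaining mass on the diagonal.

**Assumption 2 (High Dimension and Selective Search).** As $n\to\infty$, we have $p/\log n\to\infty$, $k\ge3$, and $m=fn/k\ge n^\beta$ for a fixed $\beta>0$. The parameters $k$ and $f$ may depend on $n$.

We write *whp* for probability $1-o(1)$, and *w.o.p.* for probability $1-O(n^{-A})$ for every $A$. All lists are full w.o.p.

The clients now train on $D$. In round $t$, each takes a gradient step of size $1/t$. It then averages its model with $k'$ uniformly sampled members of its list, where $1\le k'\le k$.

**Proposition 1 (Limit of Gossip).** *Fix $D$ with full lists. Then $w_i^t=\sum_j\pi_i^t(j)x_j$, where the expected distance from $\pi_i^t$ to the set of stationary distributions of $P$ tends to zero as $t\to\infty$.*

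**Definition 1 (Effective Number and Reach).** The *effective number of clients* of a probability vector $\pi$ is $N_{\rm eff}(\pi)=1/\|\pi\|_2^2$. The *reach* of client $i$ is the number of vertices reachable from $i$ in $D$.

The Oracle of [1] samples from the whole cluster. Its stationary distribution is uniform, so $N_{\rm eff}=n$ even when $k'=1$.

## 4 Analysis of Neighbor Matching

### 4.1 Hub Coefficients of the Similarity Metrics

Within a cluster, a score splits into a part that depends only on the candidate and a part specific to the pair.

**Definition 2 (Hub Coefficient).** A metric $s_{ij}=s(x_i,x_j)$ has *hub coefficient* $a\in[0,1)$ if the following conditions hold.

1. Each $x_j$ determines a standard Gaussian $g_j$ and an independent uniform unit vector $\theta_j$ in a fixed space of dimension $p'\in\{p-1,p\}$.
2. After a strictly increasing transformation of each row $i$, depending only on $x_i$, we have for every fixed $\delta>0$, w.o.p.,

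$$\max_{i\ne j}\big|s_{ij}-ag_j-b\sqrt{p'}\langle\theta_i,\theta_j\rangle\big|\le\delta\sqrt{\log n}.$$

For the cosine metric, suppose that

$$\frac{\|w^*-w_0\|^2}{\|w^*-w_0\|^2+p\sigma^2}\to\rho\in[0,1).$$

Then $\rho$ is the typical cosine between two members of the cluster.

**Proposition 2 (Coefficients of the Two Metrics).** *Under Assumptions 1 and 2, both metrics have $a^2=\nu/(2+\nu)$, where $\nu=1$ for the loss and $\nu=2\rho-\rho^2$ for the cosine.*

### 4.2 Theoretical Analysis

In the following statements, Assumptions 1 and 2 hold and the metric has hub coefficient $a$.

**Theorem 1 (Effective Number of Clients).** *Whp, every stationary distribution $\pi$ of $P$ satisfies*

$$N_{\rm eff}(\pi)=n\,m^{-\frac{2a^2}{1+a^2}+o(1)}.$$

*If $a>0$, then whp $\pi$ is unique, so all clients converge to the same model.*

**Theorem 2 (Reach).** *If $k$ is fixed, then whp every client has reach $n\,m^{-a^2+o(1)}$.*

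The weights depend on the data and favor clients with small noise. One might hope that this compensates for their imbalance, but it does not.

**Corollary 1 (Error to the Clustered Optimum).** *Suppose also that $p\ge n^{1+\varepsilon}m^{-2a^2/(1+a^2)}$ for a fixed $\varepsilon>0$. Whp, every stationary $\pi$ satisfies*

$$\Big\|\sum_j\pi(j)x_j-w^*\Big\|^2=(1+o(1))\frac{p\sigma^2}{N_{\rm eff}(\pi)}=\frac{p\sigma^2}{n}\,m^{\frac{2a^2}{1+a^2}+o(1)}.$$

The Oracle's error is $(1+o(1))p\sigma^2/n$.

**Remark 1 (Origin of the Exponents).** Put $u=\sqrt{2\log m}$. A typical selected peer has $g_j\approx au$. There are about $nm^{-a^2}$ such peers, which explains the reach. The variance comes from rarer hubs, with $g_j\approx 2au/(1+a^2)$. The main work is to show that the walk finds these hubs from *every* starting vertex and that no trap collects more weight.

## 5 Results under the Two Metrics

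Theorem 1 and Proposition 2 give $N_{\rm eff}=n\,m^{-\nu/(1+\nu)+o(1)}$.

**Table 2.** Complete search with fixed $k\ge3$, up to factors $n^{o(1)}$.

| Method | Effective number | Reach |
|---|---|---|
| Oracle | $n$ | $n$ |
| Cosine | $n^{1/(1+2\rho-\rho^2)}$ | $n^{2/(2+2\rho-\rho^2)}$ |
| Cosine, $\rho=1/2$ | $n^{4/7}$ | $n^{8/11}$ |
| Loss | $n^{1/2}$ | $n^{2/3}$ |

**Impact of the List Size.** With the loss metric and a complete search, $N_{\rm eff}=(nk)^{1/2+o(1)}$ for $3\le k\le n^{1-\beta}$. This is the geometric mean of the list size and the cluster size. No list in this range, filled in order of similarity, matches the Oracle's exponent. This supports the pursuit of high recall in the second stage of PANM.

**Impact of the Search Length.** Fix $k$, the mean number of candidates per round, and the number of equal clusters. After $t$ search rounds with $n^\beta\le t\le n$, we have $m\asymp t$. The loss metric then gives $N_{\rm eff}=n^{1+o(1)}/\sqrt t$. The lists are already pure throughout this range, and further search worsens the limit.

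**Impact of Reweighting.** By Cauchy–Schwarz, $N_{\rm eff}(\pi)$ is at most the size of the support of $\pi$. In the last row of Table 2, no choice of averaging weights on the edges of $D$, even a time-varying one, can raise it above $n^{2/3+o(1)}$.

## 6 Discussion on the Applicability of the Results

**Choice between the Metrics.** The cosine has better exponents than the loss for every $\rho<1$. Its advantage shrinks as the clients' updates become more aligned.

**Scope.** Our scores are fixed, as in the purity analysis of [1]. This is exact for the loss and the accumulated-update cosine when local training runs to convergence during the search. We do not analyze scores recomputed from partially averaged models, the EM rule in PANM's second stage, anisotropic noise, or $k\le2$. The results are asymptotic and concern the limit of training. They do not conflict with the finite-horizon experiments of [1], where PANM sometimes beats the Oracle.

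## 7 Conclusion

A perfectly pure topology can use a polynomially small part of its cluster's data. The exponent is determined by the metric's hub coefficient and by the number of peers examined per peer retained. For the loss metric, the effective number of clients falls by the square root of that ratio.

## Appendix A: Proof of Propositions 1 and 2

### A.1 Proof of Proposition 1

Let $P_t$ be the averaging matrix of round $t$. Induction gives $w^t=\frac1t\sum_{s=1}^tP_t\cdots P_sx$. Thus $\pi_i^t$ is the conditional mean, given these matrices, of the empirical measure of a walk from $i$ that uses $P_t,P_{t-1},\dots,P_1$.

Unconditionally, this walk is a Markov chain with kernel $\mathbb EP_t=(1-c)I+cP$ for some $c\in(0,1]$. By the ergodic theorem for finite chains, its empirical measure approaches the set of stationary distributions of $P$ in mean. This set is convex, so Jensen's inequality finishes the proof. ∎

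### A.2 Proof of Proposition 2

Take $\sigma=1$. For $r^2\sim\chi^2_{p'}$, put $Y=(p'-r^2)/\sqrt{2p'}$. By Cramér's moderate deviation theorem, each tail of $Y$ at distance $y$ equals $e^{-(1+o(1))y^2/2}$ when $1\ll y\ll\sqrt{p'}$. Let $\tilde Y$ be the standard Gaussian obtained from $Y$ by the increasing quantile transform. By monotonicity, $\tilde Y=Y+o(\sqrt{\log n})$ uniformly on $|Y|\le C\sqrt{\log n}$, for each fixed $C$.

For each $A$, there is a $C$ such that all the variables $Y_j$, $\gamma_j$ and $Z_{ij}=\sqrt{p'}\langle\theta_i,\theta_j\rangle$ below are bounded by $C\sqrt{\log n}$ with probability $1-O(n^{-A})$. We work on this event.

**Loss.** Write $\xi_j=r_j\theta_j$ with $p'=p$. Row $i$ is ordered by

$$\frac{\langle\xi_i,\xi_j\rangle+(p-r_j^2)/2}{\sqrt p}=Z_{ij}+\frac{\tilde Y_j}{\sqrt2}+o(\sqrt{\log n}).$$

Normalizing gives $a^2=1/3$.

**Cosine.** Write $w^*-w_0=\mu e$ with $\|e\|=1$ and $\mu\ge0$. Then $x_j-w_0=(\mu+\gamma_j)e+r_j\theta_j$, where $\theta_j\perp e$, $p'=p-1$, $\gamma_j$ is standard Gaussian, and $\gamma_j,r_j,\theta_j$ are independent. Let $c_j$ be the cosine between this vector and $e$. Then

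$$s^{\cos}_{ij}=c_ic_j+\sqrt{(1-c_i^2)(1-c_j^2)}\,\langle\theta_i,\theta_j\rangle.$$

Put $\bar c=\mu/\sqrt{\mu^2+p'}$, which tends to $\sqrt\rho$. Since $r_j=\sqrt{p'}-Y_j/\sqrt2+o(\sqrt{\log n})$, Taylor expansion gives

$$\sqrt{p'}(c_j-\bar c)=(1-\rho)\big(\sqrt{1-\rho}\,\gamma_j+\sqrt{\rho/2}\,\tilde Y_j\big)+o(\sqrt{\log n}).$$

Consequently,

$$\frac{\sqrt{p'}(s^{\cos}_{ij}-c_i\bar c)}{1-\rho}=Z_{ij}+\sqrt{\rho(1-\rho)}\,\gamma_j+\frac{\rho}{\sqrt2}\tilde Y_j+o(\sqrt{\log n}).$$

The candidate's term is Gaussian with variance $\rho-\rho^2/2=\nu/2$. Normalizing gives $a^2=\nu/(2+\nu)$. When $\rho=0$, take $g_j=\gamma_j$. ∎

## Appendix B: Structure of the Neighbor Graph

From now on we write $p$ for $p'$ and use the transformed scores. Set

$$u=\sqrt{2\log m},\qquad S_{ij}=ag_j+bZ_{ij},\qquad K=nm^{-a^2},\qquad q=\frac{m^{2a^2/(1+a^2)}}{n},$$

where $Z_{ij}=\sqrt p\langle\theta_i,\theta_j\rangle$. Since $n^\beta\le m\le n$, the factors $m^{o(1)}$ and $n^{o(1)}$ are interchangeable.

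Fix a small $\varepsilon>0$, and call $(i,j)$ *high* if $S_{ij}\ge(1+\varepsilon)u$. Positive constants $c,C$ may depend on $\varepsilon$, but constants in $O(\varepsilon)$ do not.

Let $D^v$ be the neighbor graph built on $[n]\setminus\{v\}$ from the pools $C_i\setminus\{v\}$. It is independent of $x_v$ and of the pool indicators involving $v$. The *walk* on $D$ or $D^v$ is the Markov chain given by its averaging matrix.

### B.1 Preliminary Estimates

Write a uniform unit vector as $\theta=\zeta/\|\zeta\|$, with $\zeta$ standard Gaussian. W.o.p., $\|\zeta\|=(1+o(1))\sqrt p$. Hence $\mathbb P(Z_{ij}\ge zu\mid\theta_i)=m^{-z^2+o(1)}$ for fixed $z\ge0$. Comparing even moments with those of $\zeta$ gives

$$\mathbb E\,e^{\sqrt p\langle y,\theta\rangle}\le e^{\|y\|^2/2}.\tag{1}$$

**Lemma 1.** *There is a sequence $\delta_n\to0$ for which the following event $\mathcal E$ holds w.o.p. For all $i\ne j$, we have $|\langle\theta_i,\theta_j\rangle|\le\delta_n$ and $|s_{ij}-S_{ij}|\le\delta_nu$. Moreover, $D$ and all the $D^v$ have all out-degrees equal to $k$ and are subgraphs of*

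$$G=\{(i,j):j\in C_i,\ S_{ij}\ge(1-3\delta_n)u\}.$$

*Proof.* By a diagonal argument, it suffices to treat a fixed $\delta\in(0,1)$. The first two bounds follow from (1) and Definition 2.

Given $\theta_i$, count the $j\in C_i$ with $g_j\ge(1-\delta)au$ and $Z_{ij}\ge(1-\delta)bu$. This count is binomial with mean $km^{1-(1-\delta)^2+o(1)}$, so it exceeds $k$ w.o.p. These peers have $s_{ij}\ge(1-2\delta)u$. The best $k+1$ members of $C_i$ therefore have $S_{ij}\ge(1-3\delta)u$. ∎

**Lemma 2.** *Fix $z\ge0$. Let $y_1,\dots,y_N$ be deterministic unit vectors with $|\langle y_i,y_j\rangle|\le\delta_n$ for $i\ne j$, where $m^{z^2+\varepsilon}\le N\le n$. W.o.p., uniformly in these vectors, at least $Nm^{-z^2-\varepsilon}/4$ of them satisfy $\sqrt p\langle y_j,\theta\rangle\ge zu$.*

*Proof.* Split the vectors into blocks of size $\lceil m^{z^2+\varepsilon}\rceil$. By a union bound, it suffices to find one such vector in a given block w.o.p.

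In that block, choose $R=\lceil\log n\rceil$ disjoint groups of size $\lfloor m^{z^2+\varepsilon/2}\rfloor$. Let $\Lambda(\zeta)$ be the average over the groups of $\max_j\langle y_j,\zeta\rangle$. The Sudakov–Fernique comparison with independent Gaussians of variance $1-\delta_n$ gives

$$\mathbb E\Lambda\ge(1-o(1))\sqrt{z^2+\varepsilon/2}\;u.$$

The function $\Lambda$ is a maximum of linear forms with squared norms at most $1/R+\delta_n=o(1)$. By Gaussian concentration, $\Lambda\ge\sqrt{z^2+\varepsilon/4}\,u$ w.o.p. Some $\langle y_j,\zeta\rangle$ is at least $\Lambda$, and $\|\zeta\|=(1+o(1))\sqrt p$ w.o.p. ∎

### B.2 Local Sparsity

To treat all $k$ together, give each ordered pair an independent uniform mark in $[0,1]$. Let $G^\circ$ consist of the edges of $G$ with mark at most $(\log n)^2/k$. For bounded $k$ and large $n$, $G^\circ=G$. In every case, a pair meets the pool and mark conditions with probability $m^{1+o(1)}/n$. Define

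$$\lambda_j=\frac mn\exp\Big(-\frac{(u-ag_j)_+^2}{2b^2}\Big),$$

and define $\lambda_j^+$ by replacing $u$ with $(1+\varepsilon)u$ in this formula. For an interval $I$,

$$\mathbb E\sum_j\lambda_j\mathbf 1\{g_j/u\in I\}=\frac{u}{\sqrt{2\pi}}\int_Im^{-\psi(t)}dt,\qquad \psi(t)=t^2+\frac{(1-at)_+^2}{b^2}-1.\tag{2}$$

The function $\psi$ is strictly convex and equals $(t-a)^2/b^2$ when $at\le1$. We also have

$$\min_t\Big[t^2+\frac{2(1-at)_+^2}{b^2}\Big]=\frac2{1+a^2},\quad\text{attained at }t^*=\frac{2a}{1+a^2}.\tag{3}$$

The analogous integrals give $\mathbb E\sum_j\lambda_j^2=qm^{o(1)}$ and $\mathbb E\sum_j\lambda_j^+=m^{1-(1+\varepsilon)^2+o(1)}$. Put $M=Km^{-\varepsilon}$. Whp, $\max_j|g_j|\le2\sqrt{\log n}$ and, by Markov's inequality,

$$\sum_j\lambda_j\le m^{o(1)},\qquad \sum_j\lambda_j^2\le n^{-c},\qquad\sum_j\lambda_j^+\le n^{-c},\qquad\max_{|V|\le M}\sum_{j\in V}\lambda_j\le n^{-c}.\tag{4}$$

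For the last bound, vertices with $g_j\le(a+\varepsilon/4)u$ have $\lambda_j\le m^{\varepsilon/2}/K$, and (2) bounds the total over the other vertices. In Lemmas 3 and 4 we condition on such a $g$.

**Lemma 3.** *Let $\Gamma$ be a digraph without 2-cycles whose vertices can be ordered so that each is adjacent to at most four earlier ones. Then*

$$\mathbb P(\mathcal E,\ \Gamma\subseteq G^\circ\mid g)\le\prod_{(i,j)\in\Gamma}m^{o(1)}\lambda_j,$$

*with a uniform $o(1)$. For edges also required to be high, $\lambda_j$ may be replaced by $\lambda_j^+$.*

*Proof.* Each edge $e=(i,j)$ requires $Z_{ij}\ge z_e$, where $z_e=((1-3\delta_n)u-ag_j)/b$. For a high edge, replace $1-3\delta_n$ by $1+\varepsilon$. Ignore the constraints with $z_e\le0$, and reveal the directions in order.

Consider a new direction $\theta$ whose earlier neighbors have directions $\theta_e$. Its constraints imply $\sqrt p\langle\sum z_e\theta_e,\theta\rangle\ge\sum z_e^2$. If the earlier directions are nearly orthogonal, as $\mathcal E$ requires, then $\|\sum z_e\theta_e\|^2\le(1+3\delta_n)\sum z_e^2$. By (1), the conditional probability is at most $\exp(-\sum z_e^2/(2+6\delta_n))$.

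Since $z_e=O(u)$, the terms in $\delta_n$ cost $m^{o(1)}$ per edge. Multiplying by the pool and mark probabilities proves the claim. ∎

Suppose a digraph has a specified spanning tree directed away from its root. Call an edge *exceptional* if it is a high tree edge or joins two vertices that are not adjacent in the tree.

**Lemma 4.** *(a) Fix $d\ge3$ and $\kappa>0$. There is a $C$ such that, whp, every subgraph of $G^\circ$ with $s\le M$ vertices, out-degrees at most $d$ and such a spanning tree has at most $\kappa s+C$ exceptional edges.*

*(b) For each fixed $s_0$, whp no nonempty subgraph of $G^\circ$ on at most $s_0$ vertices has all out-degrees at least 3.*

*Proof.* (a) Put $y=\lceil(\kappa s+C)/(4d)\rceil$. A violation contains either a tree with $y$ high edges, or a tree with $y$ additional edges having distinct tails and lying on distinct new vertex pairs.

Orient the tree edges toward the root and keep the direction of the additional edges. All out-degrees are then at most two, so every subgraph has a vertex of degree at most four. Lemma 3 therefore applies.

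There are at most $4^s$ tree shapes and $2^s$ choices of high edges or tails. Sum over the heads of the additional edges and then over the vertex labels, using (4). The expected number of configurations on $\mathcal E$ is at most

$$2\cdot8^s\cdot n\cdot m^{o(s)}\,n^{-cy}.$$

For $C=8d/c$, the sum of these bounds over $s\ge1$ tends to zero.

(b) Pass to a closed strongly connected component of the subgraph, with $s$ vertices. Following edges without immediately reversing produces a directed cycle of length at least three. Extend it to a spanning subgraph with all in-degrees one and no 2-cycles.

The component occupies at least $3s/2$ vertex pairs, so we can add an edge on a new pair. By Lemma 3, the expected number of these subgraphs on $\mathcal E$ is at most $m^{o(1)}(\sum\lambda_j)^{s-1}\sum\lambda_j^2=o(1)$. ∎

### B.3 Spreading of Flows

Let $D'$ have all out-degrees equal to $d\ge3$, and fix a vertex $i$. Let $\mathbb T$ be the tree of directed paths from $i$ that never immediately reverse an edge. Each node has $d-1$ or $d$ children. A *flow* gives weight 1 to the root and divides each node's weight among its children. It is *balanced* if all the proportions lie in $[1/(2d),2/3]$.

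**Lemma 5.** *Fix $d\ge3$. Whp, the following holds for every such $D'\subseteq G^\circ$, every $i$ and every balanced flow. There are at least $Km^{-2\varepsilon}$ self-avoiding paths in $\mathbb T$ with distinct endpoints and weights at least $1/K$, and each of these endpoints has an out-edge in $D'$ that is not high.*

These paths have length $O(\log n)$, because weights shrink by a factor of at most $2/3$ per step.

*Proof.* Apply Lemma 4(a) with $\kappa=\beta\varepsilon/(32d^2)$, and Lemma 4(b) with $s_0=t_0:=\lceil\max(4C,8d)\rceil$. The rest of the argument is deterministic.

Start with the root active. At each step, *expand* the heaviest active node, which then ceases to be active. Discard each child whose endpoint has already appeared, and make the other children active. The retained nodes have distinct endpoints, so they are self-avoiding paths and form a tree in $D'$. Each discarded child corresponds to an exceptional edge.

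After $t\le t_1:=\lfloor M/(2d)\rfloor$ steps, at most $2dt$ vertices have appeared. The number $e_t$ of exceptional edges examined therefore satisfies

$$e_t\le2d\kappa t+C.\tag{5}$$

For $t\ge t_0$ this is at most $t/2$, so at least $(d-2)t-e_t\ge t/2$ nodes are active. The process cannot stop before $t_0$, since the expanded vertices would then contradict Lemma 4(b).

Let $W_t$ be the total active weight after $t$ steps, and let $w_t$ be the largest active weight. The sequence $w_t$ is nonincreasing. Every active node has an expanded parent, and hence has weight at least $w_t/(2d)$. Thus $w_t\le4dW_t/t$ for $t\ge t_0$.

If step $t+1$ discards nothing, then $W_{t+1}=W_t$. Otherwise, for $t\ge t_0$,

$$W_{t+1}\ge(1-4d/t)W_t\ge e^{-8d/t}W_t.$$

By (5) and summation by parts, the sum of $1/t$ over these discarding steps is at most $2d\kappa\log t_1+O(1)$. Since $W_{t_0}\ge(2d)^{-t_0}$, we get $W_{t_1}\ge cM^{-16d^2\kappa}\ge m^{-\varepsilon}$.

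Every expanded node thus has weight at least $w_{t_1}\ge W_{t_1}/M\ge1/K$. At least $t_1/2\ge Km^{-2\varepsilon}$ expansions produce no exceptional edge. These expanded nodes are the required paths. ∎

### B.4 Spreading of the Walk

Put $T=\lceil(\log n)^2\rceil$.

**Lemma 6.** *Whp, for every $D'\in\{D,D^1,\dots,D^n\}$ and every vertex $i$ of $D'$, there is a set $U$ with $|U|\ge Km^{-3\varepsilon}$ and the following properties. Each $j\in U$ has an out-edge in $D'$ that is not high. The walk on $D'$ from $i$ visits each $j\in U$ within $T$ steps with probability at least $m^{-4\varepsilon}/|U|$.*

*Proof.* Work on $\mathcal E$. Lift the walk to $\mathbb T$, treating the reversal of the last edge as a move to the parent. The depth has drift at least $(k-2)/(k+1)\ge1/4$, so the lifted walk converges to an infinite ray. By Azuma's inequality, it visits depth $O(\log n)$ after time $T$ with superpolynomially small probability.

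Let $\omega(x)$ be the probability that the ray contains the node $x$. This is a flow. Let $e(y)$ be the probability that the walk from $y$ never visits the parent of $y$. Since $(k-1)^{-\text{depth}}$ is a supermartingale, $e(y)\ge1-1/(k-1)\ge1/2$. Decomposing at the last visit to $x$ gives, for each child $y$,

$$\frac{\omega(y)}{\omega(x)}=\frac{e(y)}{\sum_{y'\text{ child of }x}e(y')}.\tag{6}$$

Passing to subsequences, we may assume that $k$ is constant or tends to infinity.

**Constant $k$.** By (6), $\omega$ is balanced. Let $U$ be the set of endpoints from Lemma 5 with $d=k$. Each is visited within $T$ steps with probability at least $1/(2K)$, which suffices.

**Growing $k$.** Form $D'_3$ by keeping the three out-edges with the smallest marks at each vertex of $D'$. W.o.p., all these graphs lie in $G^\circ$. The *uniform flow*, which divides weight equally, is balanced on each of them.

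Let $\mathcal G$ be the event that these inclusions and Lemma 5 with $d=3$ hold. Whp, $\mathcal G$ has conditional probability at least $1/2$ given the data and pools. Fix such data and pools, together with $D'$ and $i$. Let $\varrho(j)$ be the probability, over the marks, that $\mathcal G$ holds and $j$ is an endpoint supplied by Lemma 5 for the uniform flow on $D'_3$. Then $\sum_j\varrho(j)\ge Km^{-2\varepsilon}/2$.

For a self-avoiding path in $D'$, its expected uniform flow in $D'_3$ (zero if absent) equals its uniform flow in $D'$. This follows from symmetry at each vertex and independence of the marks at distinct vertices. By (6), for a path of length $O(\log n)$, $\omega$ is at least $(1-\frac1{k-1})^{O(\log n)}=m^{-o(1)}$ times the uniform flow.

A ray contains at most one self-avoiding path ending at $j$. Hence each $j$ with $\varrho(j)\ge1/n$ is visited within $T$ steps with probability at least $m^{-o(1)}\varrho(j)/K$.

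By dyadic pigeonholing, some $r\in[1/n,1]$ makes $U=\{j:\varrho(j)\ge r\}$ satisfy $r|U|\ge Km^{-3\varepsilon}$. This set has all the stated properties. ∎

## Appendix C: Proof of Theorems 1 and 2 and Corollary 1

Let $Q=\frac1{T+2}\sum_{s=0}^{T+1}P^s$. Every stationary distribution satisfies $\pi Q=\pi$. For fixed $t\in(0,1)$, the set $H_t=\{h:g_h\ge tu\}$ has size $nm^{-t^2+o(1)}$ whp.

### C.1 Every Client Reaches Every Hub

**Lemma 7.** *Let $0<a<t<1$ and $z=(1-at)/b$. Whp, $Q(i,h)\ge m^{1-z^2-o(1)}/n$ for all $i\in[n]$ and $h\in H_t$.*

*Proof.* The case $i=h$ is immediate. Put $z'=z+2\varepsilon/b$. Since $z<b$, we may take $\varepsilon$ small enough that $z'^2+\varepsilon<b^2-4\varepsilon$.

Fix $i\ne h$, and condition on the data and pool indicators not involving $h$. Suppose the revealed directions are nearly orthogonal and a set $U$ as in Lemma 6 exists for $D^h$ and $i$. Choose the first such set in a fixed order.

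The number of $j\in U$ with $h\in C_j$ is binomial with mean $f|U|\ge km^{b^2-3\varepsilon}$. A Chernoff bound, followed by Lemma 2 applied to $\theta_h$, shows that w.o.p. the set

$$J=\{j\in U:h\in C_j,\ Z_{jh}\ge z'u\}$$

has size at least $f|U|m^{-z'^2-\varepsilon}/8$. By a union bound and Lemmas 1 and 6, whp this holds for all pairs $(i,h)$ together with $\mathcal E$.

If $h\in H_t$ and $j\in J$, then $S_{jh}\ge(1+2\varepsilon)u$. So $h$ outranks a neighbor of $j$ in $D^h$ whose edge is not high. Therefore $j\to h$ in $D$.

A walk of $T$ steps visits at most $T+1$ vertices. The walk on $D^h$ thus meets $J$ within $T$ steps with probability at least

$$\frac{|J|\,m^{-4\varepsilon}}{|U|(T+1)}\ge fm^{-z^2-O(\varepsilon)}.$$

The walks on $D$ and $D^h$ have the same transitions until they reach an in-neighbor of $h$ in $D$. From there, the walk on $D$ moves to $h$ with probability $1/(k+1)$. Since $f/k=m/n$ and $\varepsilon$ is arbitrarily small, the claim follows. ∎

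### C.2 Two Walks Rarely Meet

**Lemma 8.** *Let $L\ge1$, and let $\varphi(v)$ be the probability that the walk on $D$ from a uniform vertex visits $v$ within $L$ steps. Then*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\varphi\|_2^2\big]\le L^3q\,m^{o(1)}.$$

*Proof.* Run two independent walks of this kind on $D$. Then $\|\varphi\|_2^2$ is the expected number of their common vertices. It is at most $L+1$ times the probability that their ranges meet.

With probability at most $2(L+1)/n$, one walk's starting point lies in the other's range. Suppose the ranges meet and this does not happen. Let $v$ be the first vertex of the first walk that lies in the second range. The walks first enter $v$ from vertices $j$ and $j'$. These are distinct, since $j$ is outside the second range.

On $\mathcal E$, deleting $v$ does not decrease any transition probability between the other vertices. Let $\mu_v(j)$ be the expected number of visits to $j$ before time $L$ for the walk on $D^v$, started with mass $1/n$ at each vertex. The probability of first entering $v$ from $j$ is at most $\mu_v(j)\mathbf 1\{(j,v)\in G\}/k$. The measure $\mu_v$ has mass at most $L$ and is determined by the data and pool indicators not involving $v$.

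Condition on those variables, and suppose $|\langle\theta_j,\theta_{j'}\rangle|\le\delta_n$. By (1), $S_{jv}+S_{j'v}$ is sub-Gaussian with variance proxy

$$4a^2+b^2(2+2\delta_n)=2(1+a^2)+o(1).$$

Both pairs therefore lie in $G$ with probability at most $f^2m^{-2/(1+a^2)+o(1)}$. Summing over $v,j,j'$ bounds this case by

$$nL^2(f/k)^2m^{-2/(1+a^2)+o(1)}=L^2q\,m^{o(1)}.$$

Finally, $1/n\le q$. ∎

### C.3 Proof of Theorem 1

We must show that $\|\pi\|_2^2=qm^{o(1)}$.

**Lower bound.** If $a=0$, then $\|\pi\|_2^2\ge1/n=q$. If $a>0$, apply Lemma 7 at $t^*=2a/(1+a^2)\in(a,1)$. Since $\pi=\pi Q$, equation (3) gives

$$\|\pi\|_2^2\ge|H_{t^*}|\,\frac{m^{2-2(1-at^*)^2/b^2-o(1)}}{n^2}=q\,m^{-o(1)}.$$

Every vertex reaches every member of $H_{t^*}$. There is therefore only one closed class, and $\pi$ is unique.

**Upper bound.** Let $\upsilon$ be the uniform distribution on $[n]$. We claim that whp there is a nonnegative matrix $A$ such that, entrywise and for every $i$,

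$$A\le Q,\qquad A(i,\cdot)\le\upsilon Q,\qquad\sum_jA(i,j)\ge m^{-8\varepsilon}.$$

If $a>0$, take $A(i,h)=\min_{i'}Q(i',h)$. Lemma 7 at $t=a+\varepsilon$ gives row sums at least $m^{-\psi(t)-o(1)}=m^{-\varepsilon^2/b^2-o(1)}$, which suffices for small $\varepsilon$.

If $a=0$, let $U_i$ be the set from Lemma 6 for $D$ and $i$, and take

$$A(i,j)=\frac{m^{-4\varepsilon}\,\mathbf 1\{j\in U_i\}}{n(T+2)}.$$

This works because $K=n$ and $\upsilon Q(j)\ge1/(n(T+2))$.

Put $B=Q-A$, $R=\lceil m^{9\varepsilon}\rceil$ and $L=R(T+1)$. Iterating $\pi=\pi A+\pi B$ gives

$$\pi=\sum_{r=0}^{R-1}\pi AB^r+\pi B^R\le\sum_{r=1}^R\upsilon Q^r+\pi B^R\le R\varphi+\pi B^R.$$

The last term has mass at most $(1-m^{-8\varepsilon})^R\le e^{-m^\varepsilon}$. By Lemma 8 and Markov's inequality, whp $\|\pi\|_2^2\le qm^{O(\varepsilon)}$ for all stationary $\pi$ simultaneously. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

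### C.4 Proof of Theorem 2

Lemma 6 gives the lower bound. The upper bound is trivial if $a=0$.

Otherwise take $\varepsilon<a$, and call $j$ *light* if $g_j<(a-\varepsilon)u$. By (2), whp the light vertices have $\sum\lambda_j\le n^{-c}$. Since $k$ is fixed, $G^\circ=G$. By Lemma 3, the conditional expected number, on $\mathcal E$, of self-avoiding $r$-edge paths in $G$ whose heads are all light is at most $n^{1-cr+o(1)}$. For a large constant $r$, whp there are none.

Every vertex reachable from $i$ is then within $r$ steps of $i$ or of a member of $H_{a-\varepsilon}$. The reach is at most

$$k^{r+1}(1+|H_{a-\varepsilon}|)=nm^{-(a-\varepsilon)^2+o(1)}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### C.5 Proof of Corollary 1

Let $\Xi$ be the $p\times n$ matrix with columns $\xi_j$. Gordon's inequality [13], with Gaussian concentration, states the following. For a closed set $V$ of unit vectors in $\mathbb R^n$, with probability at least $1-2e^{-\tau^2/2}$,

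$$\sup_{y\in V}\big|\|\Xi y\|-\sqrt p\big|\le\mathbb E\sup_{y\in V}\langle\zeta,y\rangle+1+\tau,\qquad\zeta\sim\mathcal N(0,I_n).$$

Take $V=\{y:\|y\|_2=1,\ \|y\|_1^2\le n^{\varepsilon/2}/q\}$ and $\tau=p^{1/4}$. The expectation is at most $\sqrt{2n^{\varepsilon/2}\log(2n)/q}$. This is $o(\sqrt p)$, because $p\ge n^\varepsilon/q$.

By Theorem 1, whp $\pi/\|\pi\|_2\in V$ for every stationary $\pi$. Hence $\|\sigma\Xi\pi\|^2=(1+o(1))p\sigma^2\|\pi\|_2^2$, as claimed. ∎
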